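# A signal-to-noise threshold for telling cause from effect by power spectra under random FIR filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weakly stationary time series passes through a uniformly oriented FIR filter of length $m$, and uncorrelated noise with an arbitrary spectral density is added. We ask when the two power spectra, known exactly, determine the causal direction. Assume that the spectrum of the cause is at most $K$ times its average. For every fixed $K$ and every positive lower bound on the signal-to-noise ratio, we give an explicit criterion whose error is exponentially small in $m$. For $1+\delta\le K\le m^{1-\delta}$, identification remains possible down to the signal-to-noise ratio $(1+\varepsilon)\kappa(K)/\log m$, where $\kappa(K)=K-1$ for $K\le2$ and $\kappa(K)=1+2\log(K/2)$ for $K\ge 2$. These results hold for processes with spectral densities and for circular processes of length at least $m$. For circular processes of length exactly $m$ the threshold is sharp: below it, no rule based on the two spectra asymptotically beats guessing in the worst case.

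## 1 Introduction

Suppose that two time series are recorded, that one is a filtered and noisy copy of the other, and that we are not told which. They could be a sound and its echo, or the field potentials of two connected brain areas. Can the cause be recognised from the two power spectra?

The Spectral Independence Criterion (SIC) of the thesis [1], published in [2], addresses this question when there is no noise. Its justification is a concentration of measure (CoM) theorem for finite impulse response (FIR) filters. If the $m$ coefficients are oriented uniformly at random and the input spectrum is at most $K$ times its average, then one particular spectral average is close to the value predicted by independence. The thesis also observes that strong additive noise defeats the criterion, and leaves the noisy case open.

We keep this prior on the filter and this bound on the input, and allow noise of any spectral shape. Put

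$$
\kappa(K):=\min_{1\le t\le K}\Big(2\log t+\frac Kt-1\Big)=
\begin{cases}K-1,&1\le K\le 2,\\ 1+2\log (K/2),&K\ge 2.\end{cases}\tag{1}
$$

After extending the CoM theorem to nonlinear spectral averages (Theorem 1), we prove the following for exactly known spectra and a signal-to-noise ratio (SNR) of at least $s$.

* **Every fixed noise level can be overcome.** For fixed $K$ and $s>0$, the sign of one explicit spectral average, chosen according to $s$, gives the direction with error $e^{-\Omega(m)}$. The bound is uniform over the input and noise spectra (Theorem 2). Under the same assumptions SIC can be wrong with probability one (Proposition 1).
* **The critical SNR is $\kappa(K)/\log m$.** Let $1+\delta\le K\le m^{1-\delta}$. If $s$ exceeds this value by a fixed factor, the minimax error tends to $0$. If $s$ is smaller by a fixed factor, the minimax error tends to $1/2$ for circular processes of length $m$ (Theorem 5).
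* **The error exponent is optimal.** For $K=m^{\omega}$ and $0<2\omega<s<2$, the minimax error is at most $\exp(-m^{1-2\omega/s+o(1)})$, with equality for circular processes of length $m$ (Theorem 5).

### 1.1 Outline

Section 2 fixes the model and collects the tools. Section 3 reviews earlier work. Section 4 motivates the new criterion with two examples and defines it. Section 5 proves the identifiability results and their converse. Section 6 discusses what remains open.

## 2 Basic terminology and preliminaries

### 2.1 Time series and filters

All processes are real, centred and weakly stationary. Frequencies $\nu$ lie in $\mathbb R/\mathbb Z$, and $m\ge3$. We treat the two settings of [1] together by means of a reference measure $\lambda$:

* For processes with a spectral density, $\lambda$ is Lebesgue measure.
* For circular (periodic) processes of length $n\ge m$, $\lambda=\lambda_n$ is the uniform probability measure on $\{k/n:0\le k<n\}$.

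Spectra are densities with respect to $\lambda$. We write $\langle f\rangle=\int f\,d\lambda$, so the power of $\{X_t\}$ is $P(X)=\langle S_{xx}\rangle$. Inequalities between spectra are meant $\lambda$-almost everywhere. In both settings $\langle e^{2\pi ij\nu}\rangle=0$ for $0<|j|<m$.

For $h\in\mathbb R^m$ let $\hat h(\nu)=\sum_{j=0}^{m-1}h_je^{-2\pi ij\nu}$. The data generating model is

$$
Y_t=\sum_{j=0}^{m-1}h_jX_{t-j}+N_t,\qquad h=rU .
$$

Here $r>0$, the noise $\{N_t\}$ is uncorrelated with $\{X_t\}$, and $U$ is uniform on the unit sphere of $\mathbb R^m$ and independent of both processes. Once the filter is drawn,

$$
S_{yy}=|\hat h|^2S_{xx}+S_{nn}.\tag{2}
$$

**Definition 1.** A *model* is a triple $(S_{xx},S_{nn},r)$ with $0<P(X)<\infty$ and $P(N)<\infty$. It belongs to the class $\mathcal M_\lambda(K,s)$ if

$$
S_{xx}\le K\,P(X)\qquad\text{and}\qquad \mathrm{SNR}:=\frac{r^2P(X)}{P(N)}\ge s .
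$$

The noiseless case $\mathrm{SNR}=\infty$ is included. The spectra may vanish, be discontinuous and depend on $m$, and $S_{nn}$ may be unbounded. We use the normalised quantities

$$
x=\frac{S_{xx}}{P(X)},\quad y=\frac{S_{yy}}{P(Y)},\quad z=\frac{S_{nn}}{r^2P(X)+P(N)},\quad a=\frac{r^2P(X)}{r^2P(X)+P(N)} .
$$

Thus $\langle x\rangle=\langle y\rangle=1$ and $\langle z\rangle=1-a$. On $\mathcal M_\lambda(K,s)$ we have $x\le K$ and $s/(1+s)\le a\le1$.

### 2.2 Decision rules

**Definition 2.** A *rule* is a measurable function $R$ of an ordered pair of spectra, with values in $[0,1]$. It is the probability of declaring the first series to be the cause. The *minimax error* is

$$
\mathrm{err}_\lambda(m,K,s)=\inf_R\ \sup_{\mathcal M_\lambda(K,s)}\ \max\big\{1-\mathbb E R(S_{xx},S_{yy}),\ \mathbb ER(S_{yy},S_{xx})\big\},
$$

where the expectation is over $U$.

Guessing shows that $\mathrm{err}_\lambda\le1/2$.

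### 2.3 Gaussian filters

Write $U=G/\|G\|$ with $G\sim\mathcal N(0,I/m)$, and put $Q(\nu)=|\hat G(\nu)|^2$. Then $\langle Q\rangle=\|G\|^2$. Let $\mathbf c_\nu=(\cos2\pi j\nu)_{j<m}$ and $\mathbf s_\nu=(\sin 2\pi j\nu)_{j<m}$, and define

$$
A_\nu=\frac{\mathbf c_\nu\mathbf c_\nu^\top+\mathbf s_\nu\mathbf s_\nu^\top}{m},\qquad d(\nu)=\Big|\frac1m\sum_{j=0}^{m-1}e^{4\pi ij\nu}\Big|,\qquad B_\eta=\{\nu:d(\nu)>\eta\}.
$$

We have $Q(\nu)=mG^\top A_\nu G$, $\operatorname{tr}A_\nu=1$ and $\langle A_\nu\rangle=I/m$. The Gram matrix of $\mathbf c_\nu$ and $\mathbf s_\nu$ shows that the two largest eigenvalues of $A_\nu$ are $(1\pm d(\nu))/2$. The letter $E$ always denotes an exponential random variable of mean one.

**Lemma 1. (One frequency)** *$Q(\nu)$ has the law of $\sigma E$, where $\sigma$ is independent of $E$ and $|\sigma-1|\le d(\nu)$. Moreover $\lambda(B_\eta)\le 2/(m\eta^2)$.*

*Proof.* $Q(\nu)$ is distributed as $\frac{1+d}2g_1^2+\frac{1-d}2g_2^2$ with independent standard normal $g_1,g_2$. In polar coordinates this is $(1+d\cos2\Theta)E$, with $\Theta$ independent of $E$.

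Next, $\langle d^2\rangle=m^{-2}\sum_{j,k}\langle e^{4\pi i(j-k)\nu}\rangle$. For each $j$ at most two terms are nonzero, and these equal one. Hence $\langle d^2\rangle\le2/m$, and Markov's inequality applies. ∎

**Lemma 2. (Normalisation)** *Let $x\le K$ and $0<\eta\le1$. With probability at least $1-4\exp(-m\eta^2/(72K))$,*

$$
y=\alpha Qx+\beta z
$$

*for some numbers $\alpha,\beta$ with $|\log(\alpha/a)|\le\eta$ and $|\log\beta|\le\eta$.*

*Proof.* By (2) the identity holds with $\alpha=a/D$ and $\beta=\langle Q\rangle/D$, where $D=a\langle Qx\rangle+(1-a)\langle Q\rangle$.

Let $f=x$ or $f=1$. Diagonalising $\langle fA_\nu\rangle$ gives $\langle Qf\rangle=\sum_i\mu_ig_i^2$, with independent standard normal $g_i$, $0\le\mu_i\le K/m$ and $\sum\mu_i=1$. Since $\log\mathbb Ee^{u(g_1^2-1)}\le2u^2$ for $|u|\le1/4$, Chernoff's bound gives

$$
\mathbb P(|\langle Qf\rangle-1|>t)\le2e^{-mt^2/(8K)},\qquad 0<t\le1. \tag{3}
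$$

Take $t=\eta/3$ and use $\log\frac{1+t}{1-t}\le3t$. ∎

We also need the geometric Brascamp–Lieb inequality. Its spherical form is due to Carlen, Lieb and Loss and to Barthe, Cordero-Erausquin and Maurey. Both the Gaussian and the spherical form are stated in [7, Section 3.1].

**Lemma 3. (Brascamp–Lieb)** *Let $W$ be $G$ or $U$. If orthogonal projections $P_i$ and numbers $c_i>0$ satisfy $\sum_i c_iP_i\preceq I/2$, then for all measurable $f_i\ge0$,*

$$
\mathbb E\prod_if_i(P_iW)^{c_i}\le\prod_i\big(\mathbb Ef_i(P_iW)\big)^{c_i}.
$$

## 3 Some principles of causal inference

The postulate of independence of cause and mechanism (ICM) [4] says that the distribution of a cause carries no information about the mechanism acting on it. For linear maps between random vectors it leads to the trace method [5]. For time series, [1, 2] introduce

$$
\Delta_{X\to Y}=\log\frac{\langle S_{yy}\rangle}{\langle S_{xx}\rangle\langle S_{yy}/S_{xx}\rangle}
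$$

and infer $X\to Y$ when $\Delta_{X\to Y}>\Delta_{Y\to X}$. Their CoM theorem for FIR filters states that, without noise, $|e^{\Delta_{X\to Y}}-1|\le2K\varepsilon$ outside an event of probability $e^{-\Omega(m\varepsilon^2)}$. In that case $e^{\Delta_{X\to Y}}=\langle Qx\rangle/\langle Q\rangle$, so (3) gives a bound of this kind with a better dependence on $K$. This is a standard chi-square estimate, and we claim no novelty for it.

The closest later work is by Besserve, Shajarisales, Janzing and Schölkopf [3]. They prove that the SIC decision is correct with probability tending to one, for a fixed input spectrum, independent filter coefficients with three moments, and no noise. For the trace method, [5] analyses a special noisy case with an orthogonal mechanism and isotropic noise, using the cross-covariance. We know of no published guarantee from marginal spectra that is uniform over input and noise, nor of a minimax lower bound for this problem.

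**Remark 1.** Theorem 2 of the arXiv version of [3] states the CoM bound with $m^3$ in place of $m$ in the exponent. That rate cannot hold. If $\Sigma$ is the $m\times m$ autocorrelation matrix of the input, then $e^{\Delta_{X\to Y}}=U^\top\Sigma U$ has variance $\frac2{m+2}(\frac1m\operatorname{tr}\Sigma^2-1)$. This has order $1/m$ for a fixed bounded non-white spectrum, whereas the stated rate would give $O(m^{-3})$.

Two ideas used below come from elsewhere. Deriving exponential bounds for integral functionals from the Brascamp–Lieb inequality goes back to Klein, Landau and Shucker [6] for stationary Gaussian processes; see also [8]. Theorem 1 adapts this to random filters. Proving non-identifiability through a joint law that fits both directions is familiar from additive noise models [9]. Our contributions are the two criteria, the particular law of Lemma 6, and the threshold.

## 4 ICM for noisy linear systems

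### 4.1 Example: an input with a notch

We first show that SIC must be replaced, even for weak noise.

**Proposition 1.** *Let $\lambda$ be Lebesgue measure, $K>1$ and $0<s<\infty$. There is a model in $\mathcal M_\lambda(K,s)$, with white noise and a smooth positive input spectrum, such that $\Delta_{X\to Y}<\Delta_{Y\to X}$ for every $m$ and every $U$.*

*Proof.* Take $r=P(X)=1$ and $S_{nn}=1/s$. Then $\langle S_{yy}\rangle\le K+1/s$, $\langle S_{xx}/S_{yy}\rangle\le s$ and $\langle S_{yy}/S_{xx}\rangle\ge\langle1/S_{xx}\rangle/s$. Hence

$$
e^{\Delta_{X\to Y}-\Delta_{Y\to X}}=\frac{\langle S_{yy}\rangle^2\langle S_{xx}/S_{yy}\rangle}{\langle S_{yy}/S_{xx}\rangle}\le\frac{(sK+1)^2}{\langle1/S_{xx}\rangle}.
$$

Since $K>1$, a smooth even spectrum with mean one and maximum at most $K$ can be arbitrarily small on a fixed short interval. This makes the right side less than one. ∎

### 4.2 Example: a single frequency

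By Lemmas 1 and 2, at a typical frequency the effect behaves like $z+axE$. Its density may jump upwards, but it cannot decay faster than $e^{-y/(ax)}$, whatever the noise $z$ is.

Now weight this density by $(xy)^{q/2}$ and pass to the variable $w=\log(y/x)$. Where the weighted density is positive, its logarithmic derivative is $1+q/2-e^w/a$. It is therefore nondecreasing near $w=0$ as soon as $a(q+2)>2$, that is, as soon as $\mathrm{SNR}>2/q$. With this weight, among the frequencies where the two normalised spectra nearly agree, the effect tends to be the larger one.

### 4.3 The crossing criterion

**Definition 3.** For $q\ge1$ and $0<\eta\le1/40$, let $\varphi(w)=\sin(\pi w/\eta)\mathbf 1_{\{|w|\le\eta\}}$ and

$$
\Psi(u,v)=(uv)^{q/2}\,\varphi\big(\log (v/u)\big),
$$

with $\Psi(u,v)=0$ if $uv=0$. The *crossing criterion* infers $X\to Y$ if

$$
T_{q,\eta}:=\langle\Psi(x,y)\rangle>0,
$$

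and $Y\to X$ otherwise.

The statistic changes sign when the two series are exchanged, and it is unaffected by rescaling either of them. It uses neither $m$ nor $K$. We will need two elementary bounds: $|\Psi(u,v)|\le(2u)^q$, and $\Psi(u,v)$ is Lipschitz in $\log v$ with constant $(q/2+\pi/\eta)(2u)^q$.

## 5 Identifiability results

### 5.1 Concentration of measure

**Theorem 1. (CoM for nonlinear spectral averages)** *Let $W$ be $U$ or $G$, and let $F(\nu,t)$ be bounded and measurable. Put*

$$
Z=\big\langle F(\nu,|\hat W(\nu)|^2)\big\rangle,\qquad V=\big\langle\mathbb EF(\nu,|\hat W(\nu)|^2)^2\big\rangle .
$$

*Then for $t>0$ and either sign,*

$$
\mathbb P\big(\pm(Z-\mathbb EZ)\ge t\big)\le\exp\Big(-\frac m{100}\min\Big\{\frac{t^2}V,\frac t{\|F\|_\infty}\Big\}\Big).
$$

By (2), this covers $\langle\Phi(S_{xx},S_{yy})\rangle$ for every bounded measurable $\Phi$, with no condition on the input or noise spectrum.

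*Proof.* Let $P_\nu$ be the projection onto the range of $A_\nu$, so that $|\hat W(\nu)|^2$ is a function of $P_\nu W$. Outside $B_{1/2}$ we have $P_\nu\preceq4A_\nu$, and $\lambda(B_{1/2})\le8/m$. Thus $\langle P_\nu\rangle\preceq(12/m)I$.

Put $k=m/25$ and write $F_\nu=F(\nu,|\hat W(\nu)|^2)$. Draw $\nu_1,\nu_2,\dots$ independently from $\lambda$. Almost surely $\frac kJ\sum_{i\le J}P_{\nu_i}\preceq I/2$ for all large $J$. For such $J$ and a fixed real $\theta$, Lemma 3 gives

$$
\mathbb E\exp\Big(\frac{k\theta}J\sum_{i\le J}F_{\nu_i}\Big)\le\exp\Big(\frac kJ\sum_{i\le J}\log\mathbb Ee^{\theta F_{\nu_i}}\Big),
$$

with expectations over $W$ only. By the strong law and Fubini's theorem, for almost every sequence $(\nu_i)$ the average on the right converges, and the average on the left converges for almost every $W$. Bounded convergence yields

$$
\mathbb Ee^{k\theta Z}\le\exp\big(k\langle\log\mathbb Ee^{\theta F_\nu}\rangle\big).
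$$

For $|\theta|\le1/\|F\|_\infty$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ bounds the right side by $\exp(k\theta\,\mathbb EZ+k\theta^2V)$. Apply Markov's inequality with $|\theta|=\min\{t/(2V),1/\|F\|_\infty\}$. The resulting bound is at most $e^{-k|\theta|t/2}$, which proves the claim. ∎

### 5.2 Identifiability under noise

The next lemma makes Section 4.2 quantitative. Part (i) bounds the second moment by the mean, which is what allows arbitrary noise spectra.

**Lemma 4.** *Let $u,z\ge0$ and $0<\gamma\le2$, with $\gamma(q+2)\ge2+4\eta$. Put $\psi=\Psi(u,z+\gamma uE)$. Then:*

1. *$\mathbb E\psi\ge0$ and $\mathbb E\psi^2\le2\pi\eta^{-2}(2u)^q\,\mathbb E\psi$.*
2. *If $z\le e^{\eta/4}u$, then $\mathbb E\psi\ge\eta^3e^{-q-2}u^q/(8\pi)$.*

*Proof.* We may assume $u>0$. Multiply the density of $w=\log(z/u+\gamma E)$ by $u^qe^{qw/2}$ to obtain

$$
p(w)=\frac{u^q}\gamma\exp\Big(\frac{q+2}2\,w-\frac{e^w-z/u}\gamma\Big)\mathbf 1_{\{e^w\ge z/u\}}.
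$$

Then $\mathbb E\psi=\int\varphi p$. For $0\le w\le\eta$ we have $\sinh w\le(1+\eta)w$, and therefore

$$
p(-w)\le p(w)\exp\Big(-(q+2)w+\frac{2\sinh w}\gamma\Big)\le p(w)\exp\Big(-\frac{(q+2)\eta w}{1+2\eta}\Big)\le p(w)e^{-2\eta w}.
$$

On this interval $1-e^{-2\eta w}\ge\eta w\ge\eta^2\varphi(w)/\pi$. Since $\varphi$ is odd,

$$
\mathbb E\psi=\int_0^\eta\varphi(w)\big(p(w)-p(-w)\big)\,dw\ge\frac{\eta^2}\pi\int_0^\eta\varphi^2p .\tag{4}
$$

On the other hand, $\mathbb E\psi^2\le(2u)^q\int_{-\eta}^{\eta}\varphi^2p\le2(2u)^q\int_0^\eta\varphi^2p$. This proves (i).

For (ii), restrict the last integral in (4) to $[\eta/4,3\eta/4]$. There $\varphi^2\ge1/2$, and $p\ge\frac12u^qe^{-q-2}$ because $\gamma\le 2$ and $e^w/\gamma\le q+2$. ∎

**Theorem 2. (Identifiability for noisy FIR filters)** *For every $\varepsilon\in(0,1]$ there is a constant $C=C(\varepsilon)$ with the following property. Let $q\ge1$, $K\ge1$ and $\eta=\varepsilon/40$. For every $m$, every $\lambda$ and every model in $\mathcal M_\lambda\big(K,(2+\varepsilon)/q\big)$,*

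$$
\mathbb P(T_{q,\eta}\le0)\le\Lambda^2e^{-m/\Lambda},\qquad\text{where }\Lambda=(CK)^q .
$$

*In particular, for fixed $K$ and $s>0$, the crossing criterion with $q=\max\{1,3/s\}$ and $\eta=1/40$ has error $e^{-\Omega(m)}$ uniformly on $\mathcal M_\lambda(K,s)$.*

*Proof.* We take $C\ge2$ large in terms of $\varepsilon$. We may assume $m>\Lambda$, since otherwise the bound exceeds one. With $s=(2+\varepsilon)/q\le3$,

$$
a(q+2)\ge\frac{s(q+2)}{1+s}=2+\frac\varepsilon{1+s}\ge2+10\eta .
$$

We first fix *deterministic* $\alpha,\beta$ with

$$
|\log(\alpha/a)|\le\eta/8,\qquad|\log\beta|\le\eta/8,\tag{5}
$$

and study

$$
Z(\alpha,\beta)=\big\langle\mathbf 1_{B_\eta^c}\,\Psi(x,\alpha Qx+\beta z)\big\rangle,\qquad \mu=\mathbb EZ(\alpha,\beta).
$$

For $\nu\notin B_\eta$, condition on $\sigma$ in Lemma 1 and put $\gamma=\alpha\sigma$. Then $\gamma\le2$ and $\gamma(q+2)\ge(1-2\eta)(2+10\eta)\ge2+4\eta$. So Lemma 4 applies with $x(\nu)$ and $\beta z(\nu)$ in place of $u$ and $z$. Its conclusions survive averaging over $\sigma$.

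*The mean.* Let $H=\{\nu\notin B_\eta:\beta z\le e^{\eta/4}x\}$. Wherever $\beta z>e^{\eta/4}x$ we have $x\le e^{-\eta/8}z$. Since $\langle z\rangle\le1$ and $m>CK$,

$$
\langle x\mathbf 1_H\rangle\ge1-e^{-\eta/8}-\frac{2K}{m\eta^2}\ge\frac\eta{20}.
$$

Jensen's inequality gives $\langle x^q\mathbf 1_H\rangle\ge(\eta/20)^q$. By Lemma 4, $\mu\ge c^q$ for some $c=c(\varepsilon)\in(0,1)$.

*The deviation.* Apply Theorem 1 with $W=G$ and $t=\mu/2$. Here $\|F\|_\infty\le(2K)^q$, and Lemma 4(i) gives $V\le2\pi\eta^{-2}(2K)^q\mu$. Hence

$$
\mathbb P\big(Z(\alpha,\beta)\le c^q/2\big)\le\exp\Big(-\frac{m\eta^2c^q}{800\pi(2K)^q}\Big)\le e^{-m/\Lambda}.\tag{6}
$$

*The random normalisation.* Changing each of $\log\alpha$ and $\log\beta$ by at most $t$ changes $\alpha Qx+\beta z$ by a factor in $[e^{-t},e^t]$. It therefore changes $Z$ by at most $\ell t$, where $\ell=(q/2+\pi/\eta)(2K)^q$. Choose a net of mesh $c^q/(8\ell)$ in the square (5), in logarithmic coordinates. For large $C$ it can be taken with at most $\Lambda^2-4$ points.

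Apply (6) at each point of the net, and apply Lemma 2 with $\eta/8$, whose exceptional probability is at most $4e^{-m/\Lambda}$. Outside an event of probability $\Lambda^2e^{-m/\Lambda}$, we have $Z\ge3c^q/8$ on the whole square, and $y=\alpha Qx+\beta z$ for some point of the square.

Finally, the frequencies in $B_\eta$ contribute at most $2(2K)^q/(m\eta^2)\le c^q/8$ in absolute value, since $m>\Lambda$. Thus $T_{q,\eta}\ge c^q/4>0$. ∎

### 5.3 Inputs with a fixed peak ratio

For fixed $K$, Theorem 2 already allows an SNR of order $1/\log m$. To reach the constant $\kappa(K)$ we use a second criterion. Let $L=\lceil\log m\rceil$, $\Gamma=\{j/L:0\le j\le L^2\}$ and

$$
M(u,v)=\lambda\{\nu:x(\nu)\ge u,\ y(\nu)\ge v\}.
$$

**Definition 4.** Given $K$ and $c$, an ordered pair $(x,y)$ of normalised spectra is *admissible* if $x\le K$ and

$$
M(u,v')\ge\tfrac14\,m^{-(v'-v)/(cu)}M(u,v)-2L/m\tag{7}
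$$

for all $u,v,v'\in\Gamma$ with $u>0$ and $v\le v'$. The *quadrant criterion* infers $X\to Y$ exactly when $(x,y)$ is admissible.

If both orders were admissible, we could apply (7) alternately in the two coordinates. To keep track of the losses, call a *staircase* a finite path in $(0,\infty)\times[0,\infty)$ made of two kinds of steps:

* vertical steps from $(u,v)$ to $(u,v')$ with $v'\ge v$, at cost $(v'-v)/u$;
* horizontal steps from $(u,v)$ to $(u',v)$ with $u'\ge u$ and $v>0$, at cost $(u'-u)/v$.

The total cost is invariant under dilations of the plane.

**Lemma 5.** *Let $K>1$, $c>\kappa(K)$ and $1\le u_0\le2$. There is a staircase of cost less than $c$ from $(u_0,2-u_0)$ to a point with first coordinate at least $K$.*

*Proof.* We may assume $u_0<K$. If $K\le2$, one horizontal step costs $(K-u_0)/(2-u_0)\le K-1$.

Let $K>2$ and $t=\max\{u_0,K/2\}$. First move up to $(u_0,u_0)$, at cost $2-2/u_0$. Next go to $(t,t)$ by pairs of steps

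$$
(u,u)\to(u,(1+\theta)u)\to((1+\theta)u,(1+\theta)u).
$$

Each pair costs at most $2\theta$, so this part costs at most $2\log(t/u_0)+o(1)$ as $\theta\to0$. Finish with a horizontal step of cost $K/t-1$.

We now use $1-1/u\le\log u$. If $t=K/2$, the total is at most $2\log(K/2)+1+o(1)$. If $t=u_0>K/2$, it is $1+(K-2)/u_0\le1+2(1-2/K)\le\kappa(K)$. ∎

**Theorem 3. (Identifiability at vanishing SNR)** *Fix $K>1$ and $c>\kappa(K)$, and suppose $\liminf s_m\log m>c$. Then the error of the quadrant criterion tends to zero, uniformly over $\lambda$ and over $\mathcal M_\lambda(K,s_m)$.*

*Proof.* It suffices to prove the two statements below.

*The true order is admissible with probability tending to one.* Choose a constant $\eta\in(0,1)$ such that $(1-\eta)a\log m\ge c$ for all large $m$ and all models in the class. Put

$$
y^\circ=aQx+z,\qquad M^\circ(u,v)=\lambda\{\nu\notin B_\eta:x\ge u,\ y^\circ\ge v\},\qquad\mu(u,v)=\mathbb EM^\circ(u,v).
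$$

Let $\nu\notin B_\eta$ and $x(\nu)\ge u>0$. Given $\sigma$ in Lemma 1, the probability that $y^\circ(\nu)\ge v$ is $\exp(-(v-z)_+/(a\sigma x))$. It follows that for all real $v\le v'$,

$$
\mu(u,v')\ge m^{-(v'-v)/(cu)}\mu(u,v).\tag{8}
$$

Theorem 1, applied to an indicator function with $V=\mu$ and $t=\mu/2+L/m$, shows that

$$
|M^\circ-\mu|\le\mu/2+L/m\tag{9}
$$

fails at a given point with probability at most $2e^{-L/200}$.

Let $\tau=\exp(m^{-1/4})$. With probability tending to one, (9) holds at all $O(L^4)$ points $(u,\tau^{\pm1}v)$ with $u,v\in\Gamma$. By Lemma 2 we may also assume $y^\circ/\tau\le y\le\tau y^\circ$. As $\lambda(B_\eta)\le L/m$ for large $m$,

$$
M(u,v)\le\tfrac32\mu(u,v/\tau)+\frac{2L}m,\qquad M(u,v')\ge\tfrac12\mu(u,\tau v')-\frac Lm .
$$

On the grid, $u\ge1/L$ and $\tau v'-v/\tau\le v'-v+2L(\tau-1)$. Since $L^3(\tau-1)\to0$, inequality (8) gives

$$
\mu(u,\tau v')\ge\tfrac34m^{-(v'-v)/(cu)}\mu(u,v/\tau)
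$$

for large $m$. The last three inequalities imply (7).

*For large $m$, no pair is admissible in both orders.* Suppose such pairs exist along a sequence $m\to\infty$. The laws of $(x,y)$ under $\lambda$ live on $[0,K]^2$, so a subsequence converges weakly. Since $\langle x+y\rangle=2$, the support of the limit contains a point $(u_1,v_1)$ with $u_1+v_1\ge2$. By symmetry assume $u_1\ge1$. Put $u_0=\min\{u_1,2\}$, so that $2-u_0\le v_1$.

Choose $K'>K$ with $\kappa(K')<c$, and choose $\theta\in(K/K',1)$. Take the staircase of Lemma 5 for $K'$, dilate it by $\theta$, and round its coordinates down to $\Gamma$. For large $m$ the result has a fixed number $J$ of steps and cost at most some fixed $c'<c$. It ends at a point $(u,v)$ with $u>K$.

The quadrant above its starting point contains a fixed neighbourhood of $(u_1,v_1)$ relative to $[0,K]^2$. Its mass is therefore at least some $p>0$ for large $m$. Apply (7) for $(x,y)$ along the vertical steps and for $(y,x)$ along the horizontal steps. This gives

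$$
M(u,v)\ge4^{-J}p\,m^{-c'/c}-2JL/m>0
$$

for large $m$, which contradicts $x\le K$. ∎

### 5.4 Violation of identifiability

We now construct a random model whose two spectra are exactly exchangeable. The exponent in the following density is the limiting cost of a staircase that starts at $(1,1)$, follows the diagonal, and then leaves it.

**Lemma 6. (A reversible law)** *Let $0<s<2$ and $a=s/(1+s)$. There are random variables $\xi\ge1$ and $\zeta\ge0$, with $(\xi,\zeta)$ independent of $E$, such that $\upsilon:=a\xi E+\zeta$ has the following properties.*

1. *$(\xi,\upsilon)$ and $(\upsilon,\xi)$ have the same law.*
2. *$\max\{\xi,\upsilon\}$ has the law of $e^{sE_1/2}(1+aE_2)$, where $E_1,E_2$ are independent copies of $E$.*
3. *$\mathbb P(\max\{\xi,\upsilon\}>K)\le(1+\kappa(K)/s)\,e^{-\kappa(K)/s}$ for $K\ge1$.*
4. *$\mathbb E\zeta=(1-a)\,\mathbb E\xi<\infty$.*

*Proof.* On $[1,\infty)^2$ consider the symmetric density

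$$
f(u,v)\propto e^{-\Phi(u,v)/a},\qquad\Phi(u,v)=2\log\min\{u,v\}+\frac{\max\{u,v\}}{\min\{u,v\}}-1 .
$$

On each side of the diagonal substitute $\min=t$ and $\max=t(1+aw)$. The measure becomes a multiple of $t^{1-2/a}e^{-w}\,dt\,dw$ on $t\ge1$, $w\ge0$. Since $2/a-2=2/s$, it is finite, and the maximum has the law stated in (ii).

It remains to represent the conditional density $f_u(v)$ of the second coordinate as that of $auE$ plus an independent nonnegative variable. The continuous function $v\mapsto v/u-\Phi(u,v)$ is constant for $v\ge u$. For $1\le v<u$ its derivative is

$$
\frac1u-\frac2v+\frac u{v^2}=\frac{(u-v)^2}{uv^2}\ge0 .
$$

Hence $H_u(v)=au\,e^{v/(au)}f_u(v)$, extended by zero to $v<1$, is nondecreasing and right-continuous. Define the positive measure $\pi_u(dz)=e^{-z/(au)}\,dH_u(z)$. Its convolution with the law of $auE$ has density

$$
\int_{z\le v}\frac{e^{-(v-z)/(au)}}{au}\,\pi_u(dz)=\frac{e^{-v/(au)}}{au}H_u(v)=f_u(v).
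$$

In particular $\pi_u$ has mass one. Draw $\xi$ from the first marginal of $f$, and then draw $\zeta$ from $\pi_\xi$. The pair $(\xi,\upsilon)$ has density $f$, which proves (i) and (ii).

Since $a\le s$, the inequality $e^{sE_1/2}(1+aE_2)>K$ forces $s(E_1+E_2)\ge\kappa(K)$. To see this, use $t=\min\{e^{sE_1/2},K\}$ in (1). This gives (iii). Finally, the means are finite because $s<2$, and $\mathbb E\xi=\mathbb E\upsilon=a\mathbb E\xi+\mathbb E\zeta$ gives (iv). ∎

**Theorem 4. (Lower bound for circular processes)** *Fix $\delta,\varepsilon\in(0,1)$. Let $K_m\ge1+\delta$ and $0<s_m\le2-\delta$, and put*

$$
K_m'=(1-2/m)K_m,\qquad p_m=\big(1+\kappa(K_m')/s_m\big)e^{-\kappa(K_m')/s_m}.
$$

*If $p_m\to0$, then*

$$
\mathrm{err}_{\lambda_m}\big(m,K_m,(1-\varepsilon)s_m\big)\ge\big(\tfrac12-o(1)\big)(1-p_m)^{m/2}.
$$

*Proof.* In this proof $a=s_m/(1+s_m)$. For $1\le k<m/2$ draw independent copies $(\xi_k,\zeta_k)$ from Lemma 6 with $s=s_m$, independently of $G$. Set

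$$
S_{xx}(\pm k/m)=\xi_k,\qquad S_{nn}(\pm k/m)=\zeta_k,\qquad r=\sqrt a\,\|G\|,
$$

and let both spectra vanish at $0$ and, for even $m$, at $1/2$. This random model $\vartheta=(S_{xx},S_{nn},r)$ is independent of $U=G/\|G\|$. Given $\vartheta$, the filter $h=rU=\sqrt a\,G$ therefore has the law prescribed in Section 2.1.

By orthogonality of the discrete Fourier basis, the variables $E_k=Q(k/m)$, $1\le k<m/2$, are independent standard exponentials. By (2),

$$
S_{yy}(\pm k/m)=\upsilon_k:=a\xi_kE_k+\zeta_k .
$$

Thus $(S_{xx},S_{yy})$ is exchangeable. The event $\Omega=\{S_{xx}\le K_m',\ S_{yy}\le K_m'\}$ is symmetric, and $\mathbb P(\Omega)\ge(1-p_m)^{m/2}$.

Write $\mathcal M=\mathcal M_{\lambda_m}(K_m,(1-\varepsilon)s_m)$. We claim that

$$
\mathbb P(\vartheta\notin\mathcal M\mid\Omega)\to0.\tag{10}
$$

Since $\xi_k\ge1$, we have $P(X)\ge1-2/m$, so $S_{xx}\le K_mP(X)$ on $\Omega$.

For the SNR, note that the triples $(\xi_k,\zeta_k,E_k)$ remain independent and identically distributed given $\Omega$. Each is conditioned on an event of probability at least $1-p_m$. By Lemma 6(ii) and $\zeta_k\le\upsilon_k$, their moments of order $1+\delta/4$ are bounded uniformly in $m$. So the conditioning changes their means by $o(1)$, and the weak law of large numbers applies to the triangular array. The variables $Q(0)$ and, for even $m$, $Q(1/2)$ are independent of $\Omega$, and their contribution to $\|G\|^2=\langle Q\rangle$ tends to zero in probability. Using $\mathbb E\zeta=(1-a)\mathbb E\xi\ge1/3$, we obtain

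$$
\frac{\mathrm{SNR}}{s_m}=\|G\|^2\,\frac{(1-a)\langle S_{xx}\rangle}{\langle S_{nn}\rangle}\longrightarrow1
$$

in probability given $\Omega$. This proves (10).

Now let $R$ be any rule, with worst-case error $e$ on $\mathcal M$, and put

$$
\ell=1-R(S_{xx},S_{yy})+R(S_{yy},S_{xx})\in[0,2].
$$

Exchangeability gives $\mathbb E[\ell\mathbf 1_\Omega]=\mathbb P(\Omega)$. Conditioning on $\vartheta$ gives $\mathbb E[\ell\mathbf 1_{\{\vartheta\in\mathcal M\}}]\le2e$. Hence

$$
\mathbb P(\Omega)\le2e+2\,\mathbb P(\Omega,\ \vartheta\notin\mathcal M),
$$

and (10) completes the proof. ∎

### 5.5 The threshold

The two kinds of bounds now combine into our main result.

**Theorem 5. (Noise threshold)** *Fix $\delta,\varepsilon\in(0,1)$ and let $1+\delta\le K_m\le m^{1-\delta}$.*

1. *If $s_m\ge(1+\varepsilon)\,\kappa(K_m)/\log m$, then $\sup_\lambda\mathrm{err}_\lambda(m,K_m,s_m)\to0$.*
2. *If $0<s_m\le(1-\varepsilon)\,\kappa(K_m)/\log m$, then $\mathrm{err}_{\lambda_m}(m,K_m,s_m)\to1/2$.*
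3. *For fixed $\omega,s$ with $0<2\omega<s<2$, both $\sup_\lambda\mathrm{err}_\lambda(m,m^\omega,s)$ and $\mathrm{err}_{\lambda_m}(m,m^\omega,s)$ are of the form*
$$
\exp\big(-m^{1-2\omega/s+o(1)}\big).
$$

*The suprema run over Lebesgue measure and all $\lambda_n$ with $n\ge m$.*

*Proof.* (i) By passing to subsequences we may assume $K_m\to K_\infty\in[1+\delta,\infty]$. If $K_\infty<\infty$, choose $K>K_\infty$ and $c$ with $\kappa(K)<c<(1+\varepsilon)\kappa(K_\infty)$, and apply Theorem 3.

If $K_\infty=\infty$, apply Theorem 2 with $q=\max\{1,(2+\varepsilon)/s_m\}$. Since $\kappa(K)\sim2\log K$ as $K\to\infty$,

$$
\limsup\frac{\log\Lambda}{\log m}\le\max\Big\{1-\delta,\ \frac{2+\varepsilon}{2+2\varepsilon}\Big\}<1 .
$$

Therefore $\Lambda^2e^{-m/\Lambda}\to0$.

(ii) Put $s_m'=(1-\varepsilon/2)\kappa(K_m)/\log m$. Since $\kappa(K)\le2\log K$, we have $s'_m\le2-\delta$. The function $\kappa$ is 2-Lipschitz in $\log K$ and $\kappa(K_m)\ge\delta$, so $\kappa(K_m')/\kappa(K_m)\to1$. Apply Theorem 4 with $s_m'$ and $\varepsilon/2$. Here

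$$
p_m=m^{-1/(1-\varepsilon/2)+o(1)}=o(1/m),
$$

so the lower bound tends to $1/2$. As $s_m\le(1-\varepsilon/2)s_m'$, the class in Theorem 4 is contained in $\mathcal M_{\lambda_m}(K_m,s_m)$.

(iii) Let $\varepsilon'>0$ be small. Theorem 2 with $q=(2+\varepsilon')/s$ gives the upper bound $\exp(-m^{1-(2+\varepsilon')\omega/s+o(1)})$, uniformly in $\lambda$. Theorem 4 with $s_m=s/(1-\varepsilon')<2$ has $p_m=m^{-2(1-\varepsilon')\omega/s+o(1)}$. It gives the lower bound $\exp(-m^{1-2(1-\varepsilon')\omega/s+o(1)})$ for $\lambda_m$. Let $\varepsilon'\to0$. ∎

## 6 Discussion and outlook

The breakdown under noise reported in [1] comes from the choice of statistic. For bounded input spectra and long random filters, the two power spectra determine the direction at any fixed SNR. How far the SNR may fall depends on how peaked the input is allowed to be. It may fall like $1/\log m$ when $K$ is fixed. For $K=m^\omega$ with $0<\omega<1$ the critical value is the constant $2\omega$, and the crossing criterion attains it.

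Three restrictions should be kept in mind. First, the converse is proved for circular processes of length $m$. It shows that no better threshold holds for both settings of [1] together, but we do not know whether the same converse holds for spectral densities observed at every frequency. Second, the converse concerns rules that, like SIC, see only the two power spectra. It says nothing about rules that also use the cross-spectrum. Third, as in the identifiability theorems of [1–3], the spectra are taken as known. We have not analysed their estimation from finite recordings or tested the criteria on data, and the constants in Theorem 2 have not been optimised.
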